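# Unsupervised SSIM Has a Sharp Error Floor Under Independent Centered Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Three noisy references suffice to estimate the mean squared error of a denoiser consistently, provided that the noise is independent and centered and has bounded moments. Marcos Morales et al. (2023), who proved this, asked for an analogue for the structural similarity index (SSIM). We determine how accurate such an analogue can be. Consider bounded images and denoiser outputs with $n$ pixels, sliding windows of $w$ pixels with weights $O(1/w)$, and a fixed number $k$ of references. The noise is independent and centered, has bounded variance, and is otherwise unknown. If the denoiser's input is one more such noisy frame, the minimax error over all denoisers is of order $n^{-1/2}+w^{-k/2}$. If the input is an arbitrary fixed vector, as in the original analysis, the order is $n^{-1/2}+w^{-\lfloor k/2\rfloor}$. We also find the sharp dependence on the stability of the denoiser, and construct estimators that attain these rates. The lower bounds hold, with constants depending on the noise law, even for known laws that are arbitrarily close to Gaussian.

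## 1. Introduction

In microscopy and other scientific applications, a denoiser often has to be scored without any clean image. The unsupervised mean squared error (uMSE) of Marcos Morales et al. (2023) does this with three *noisy references*, which are independent noisy frames of the same scene. It needs no parametric noise model, and its error decays as $n^{-1/2}$ in the number of pixels.

Denoisers are also routinely scored by the SSIM (Wang et al., 2004), which compares local means, variances and covariances over windows of $w$ pixels. Approximating it without supervision is one of the open questions of Marcos Morales et al. Frame averaging does not settle the question, because the remaining noise inflates every local variance, however large the window.

We show that with a fixed number of references every estimator has an *error floor*, a worst-case error that persists as $n\to\infty$. Table 1 gives its exact order in $w$.

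| Number of references $k$ | 1 | 2 | 3 | 4 | General |
|---|---|---|---|---|---|
| Fixed input | $1$ | $w^{-1}$ | $w^{-1}$ | $w^{-2}$ | $w^{-\lfloor k/2\rfloor}$ |
| Random input, all denoisers | $w^{-1/2}$ | $w^{-1}$ | $w^{-3/2}$ | $w^{-2}$ | $w^{-k/2}$ |
| Random input, $w^{-1/2}$-stable denoisers | $w^{-1}$ | $w^{-1}$ | $w^{-2}$ | $w^{-2}$ | $w^{-\lceil k/2\rceil}$ |

**Table 1. Minimax error floor for the SSIM** under independent centered noise of bounded variance, up to constants that do not depend on $n$ or $w$. Section 4 defines the three settings.

For three references, the settings give three different answers. In the model used to analyze the uMSE, the third reference does not improve the order at all. The denoiser's own input can serve as a fourth frame, although the output depends on it in an arbitrary way, and this gains a factor $\sqrt w$. An independent fourth reference would gain a factor $w$. The difference is unavoidable, already for a blockwise median filter under binary noise.

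Our contributions are (1) an unsupervised SSIM for any number of references, with a closed form for three (Section 3), (2) matching upper and lower bounds (Section 4), and (3) an example showing that the floor can be large for the standard SSIM constants (Section 5).

## 2. Background and Related Work

**Unsupervised evaluation.** The uMSE debiases the Noise2Noise loss (Lehtinen et al., 2018), and relies on the squared error being a polynomial in the clean image. Cho et al. (2026) predict PSNR and SSIM from a single processed photograph. We know of no earlier distribution-free bounds that describe how the error of SSIM estimation depends on the window.

**Populations of parameters.** A fixed number of Bernoulli trials per unit reveals only finitely many moments of the success probabilities. Tian et al. (2017) show that, with $t$ trials and sufficiently many units, the optimal error in earth mover's distance is of order $1/t$. Vinayak et al. (2019) and Lee and Kennedy (2026) give refinements. The existence of a floor for the SSIM is an instance of this principle. Its order in $w$ and the role of the input are the new questions here. Our lower bounds use priors with matching moments (Lepski et al., 1999; Cai and Low, 2011), together with the replacement method of Lindeberg (1922).

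**Bias reduction.** Estimating powers of a mean by products of independent observations is classical (Halmos, 1946). So is bias correction by Taylor expansion (see Withers and Nadarajah, 2010). Zhou and Li (2019) debias smooth functions in the Fourier domain under Gaussian noise. We also use the Fourier domain, but the noise law is unknown and may differ at each pixel.

**Sensitive denoisers.** Ordentlich (2020) shows that a denoiser that is very sensitive to its input can defeat a standard loss estimator for discrete channels. Our obstruction applies to all estimators. It uses the standard fact that a given bit is pivotal for a majority of $b$ fair bits with probability of order $b^{-1/2}$ (O'Donnell, 2014).

## 3. An Unsupervised Structural Similarity Index

### 3.1 The Supervised SSIM

Let $x\in[0,1]^n$ be a clean $N\times N$ image and $y\in\mathbb R^n$ the noisy input. A denoiser is a measurable map $f:\mathbb R^n\to[0,1]^n$, and we abbreviate $f_i:=f(y)_i$.

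The windows $W$ are all $r\times r$ squares contained in the image. We set $w:=r^2$ and assume $N\ge 2r$, so the number $J$ of windows is at least $n/4$. Each window carries the same pattern of weights, with
$$0\le\omega_i\le\kappa/w,\qquad \sum_{i\in W}\omega_i=1$$
for a constant $\kappa$. This covers uniform weights, and Gaussian weights whose width is proportional to $r$. The local statistics are
$$T_W=(\mu,q,p):=\sum_{i\in W}\omega_i\,(x_i,\,x_i^2,\,f_ix_i),\qquad F_W=(\nu,g):=\sum_{i\in W}\omega_i\,(f_i,\,f_i^2).$$
For constants $C_1,C_2>0$, define
$$G(T,F):=\ell(\mu,\nu)\,\frac{2(p-\mu\nu)+C_2}{q-\mu^2+g-\nu^2+C_2},\qquad \ell(\mu,\nu):=\frac{2\mu\nu+C_1}{\mu^2+\nu^2+C_1}.$$
Then
$$\mathrm{SSIM}_W:=G(T_W,F_W),\qquad \mathrm{SSIM}:=\frac1J\sum_W\mathrm{SSIM}_W\in[-1,1].$$

The statistics lie in the compact subset of $[0,1]^5$ where $q\ge\mu^2$ and $g\ge\nu^2$, and $G$ is smooth near this set. We multiply $G$ by a fixed smooth cutoff that equals one near the set. This leaves the SSIM unchanged, and from now on $G\in C_c^\infty(\mathbb R^5)$. With $\iota:=\sqrt{-1}$, Fourier inversion in $T$ gives
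$$G(T,F)=\int_{\mathbb R^3}\widehat G(\lambda,F)\,e^{\iota\lambda\cdot T}\,d\lambda, \tag{1}$$
where $\sup_F|\widehat G(\lambda,F)|$ decays faster than every power of $|\lambda|$.

### 3.2 The Unsupervised SSIM

Let $y^{(1)},\dots,y^{(k)}$ be the references. We estimate $x_i^l$ by
$$u_{i,l}:=\binom kl^{-1}\sum_{\substack{A\subseteq\{1,\dots,k\}\\|A|=l}}\ \prod_{a\in A}y_i^{(a)}\quad(0\le l\le k),\qquad u_{i,k+1}:=y_i\,u_{i,k}.$$
The input appears only in the highest power.

The exponential in (1) is a product over pixels. The factor of pixel $i$ is the value at $t=x_i$ of
$$e^{\alpha_it+\beta_it^2}=\sum_{l\ge0}K_{i,l}\,t^l,\qquad K_{i,l}:=\sum_{a+2b=l}\frac{\alpha_i^a\beta_i^b}{a!\,b!}, \tag{2}$$
where $\alpha_i:=\iota\omega_i(\lambda_1+f_i\lambda_3)$ and $\beta_i:=\iota\omega_i\lambda_2$.

Two features of (2) motivate our estimator. First, for fixed $\lambda$ the coefficient $K_{i,l}$ is $O(w^{-\lceil l/2\rceil})$, so it takes two more powers to gain a factor $w$. Second, the leading term of $K_{i,2j}$ is $\beta_i^j/j!$, which *does not involve the denoiser*. If the input is used to estimate the power $2j$, its noise therefore averages out over the window.

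**Definition 3.1 (Unsupervised SSIM).** Let $j:=\lceil k/2\rceil$. For $k\ge2$, set
$$\mathrm{uSSIM}_W:=\operatorname{Re}\int_{|\lambda|\le\sqrt w}\widehat G(\lambda,F_W)\prod_{i\in W}\xi_i(\lambda)\,d\lambda,\qquad \xi_i(\lambda):=\sum_{l=0}^{2j}K_{i,l}\,u_{i,l}.$$
For $k=1$, set $\mathrm{uSSIM}_W:=G(\widehat T_W,F_W)$, where
$$\widehat T_W:=\sum_{i\in W}\omega_i\hat t_i,\qquad \hat t_i:=(u_{i,1},\,u_{i,2},\,f_iu_{i,1}).$$
For $k=0$, set $\mathrm{uSSIM}_W:=0$. The uSSIM is the average of $\mathrm{uSSIM}_W$ over all windows.

### 3.3 A Closed Form for Three References

With the same data as the uMSE, the integral can be avoided. Let $t_i:=(x_i,x_i^2,f_ix_i)$, and let $M_i$ be the matrix $t_it_i^\top$ with each power $x_i^l$ replaced by $u_{i,l}$. For $k=3$ we may use
$$\mathrm{uSSIM}_W:=G(\widehat T_W,F_W)-\tfrac12\big\langle\nabla_T^2G(\widehat T_W,F_W),\,H_W\big\rangle,\qquad H_W:=\sum_{i\in W}\omega_i^2\big(\hat t_i\hat t_i^\top-M_i\big). \tag{3}$$

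## 4. Statistical Properties and Lower Bounds

**Noise Model.** The clean image is deterministic. In the *fixed-input* model, which is the one analyzed by Marcos Morales et al., $y$ is an arbitrary deterministic vector and the random frames are the $k$ references. In the *random-input* model, $y$ is an additional random frame. In both models we assume the following.

**Condition 1 (independence):** All entries of all random frames are mutually independent.

**Condition 2 (centered noise):** Entry $i$ of each random frame has mean $x_i$.

**Condition 3 (bounded variance):** Each entry has variance at most $\sigma^2$, where $\sigma>0$.

The accuracy that can be reached with a random input depends on how much the denoiser's local statistics fluctuate.

**Definition 4.1 (Stability).** Let $s\in[0,1]$. A denoiser is *$s$-stable*, for a given image and noise law, if $p$, $\nu$ and $g$ have standard deviation at most $s$ in every window.

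Every denoiser is $1$-stable. If each output pixel depends only on input pixels within $\ell_\infty$ distance $\rho$, outputs more than $2\rho$ apart are independent. The three variances are then at most $\kappa(4\rho+1)^2/(4w)$, so $s=O(w^{-1/2})$ for a fixed receptive field.

**Theoretical Guarantees.** Our first result shows that the uSSIM adapts to the stability of the denoiser without knowing it.

**Theorem 4.2 (Accuracy of the uSSIM, proof in Section A.1).** *Assume Conditions 1–3. There is a constant $C$, depending only on $k,\kappa,C_1,C_2,\sigma$, such that the following hold.*

*(i) With a random input and an $s$-stable denoiser,*
$$\mathbb E\,|\mathrm{uSSIM}-\mathrm{SSIM}|\le C\big(n^{-1/2}+w^{-\lceil k/2\rceil}+s\,w^{-k/2}\big).$$

*(ii) With a fixed input, the uSSIM computed from $2\lfloor k/2\rfloor$ of the references satisfies*
$$\mathbb E\,|\mathrm{uSSIM}-\mathrm{SSIM}|\le C\big(n^{-1/2}+w^{-\lfloor k/2\rfloor}\big).$$

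*For $k=3$, part (i) also holds for the closed form (3) if the references have bounded fourth moments. The constant then also depends on that bound.*

For the lower bounds, an *estimator* is any function of the input and references, possibly randomized. It may depend on a complete description of $f$.

We use *dithered noise* with parameters $0<\delta\le\frac12$ and $\tau\ge0$. A clean value $t\in[\frac12-\delta,\frac12+\delta]$ is rounded at random to $\frac12\pm\delta$ so that the mean remains $t$, and independent $\mathcal N(0,\tau^2)$ noise is added. Two cases are of interest:

- For $\delta=\frac12$ and $\tau=0$, each entry is Bernoulli with parameter $x_i$, as for a binary photon detector.
- For $\tau>0$, the law of each entry is within total variation distance $\delta/\tau$ of $\mathcal N(x_i,\tau^2)$.

**Theorem 4.3 (No estimator has a better rate, proof in Section A.2).** *Fix a dithered noise law, known to the estimator. There is $c>0$, depending only on $k,\kappa,C_1,C_2,\delta,\tau$, such that the following hold for all $r$, all admissible weights and all $N\ge2r$.*

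*(i) With a random input, for each $s\in[0,1]$ there is a denoiser, $s$-stable for every image, such that every estimator $\widehat S$ satisfies*
$$\sup_x\mathbb E\,|\widehat S-\mathrm{SSIM}|\ge c\big(n^{-1/2}+w^{-\lceil k/2\rceil}+s\,w^{-k/2}\big).$$

*(ii) With a fixed input, there is a denoiser such that every estimator satisfies*
$$\sup_x\mathbb E\,|\widehat S-\mathrm{SSIM}|\ge c\big(n^{-1/2}+w^{-\lfloor k/2\rfloor}\big).$$

*The suprema are over $x\in[\frac12-\delta,\frac12+\delta]^n$.*

Dithered noise with $\delta=\min\{\sigma,\frac12\}$ and $\tau=0$ satisfies Conditions 1–3, so the two theorems match.

**Corollary 4.4 (Minimax error).** *Over all images and all noise laws satisfying Conditions 1–3, the minimax expected absolute error is of order*

- *$n^{-1/2}+w^{-\lfloor k/2\rfloor}$ with a fixed input;*
- *$n^{-1/2}+w^{-k/2}$ with a random input and arbitrary denoisers;*
- *$n^{-1/2}+w^{-\lceil k/2\rceil}+s\,w^{-k/2}$ with a random input and $s$-stable denoisers.*

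*The implied constants depend only on $k,\kappa,C_1,C_2,\sigma$.*

## 5. A Controlled Example With the Standard Constants

Take uniform $7\times7$ windows, $C_1=0.01^2$, $C_2=0.03^2$, Bernoulli noise, and the output $f\equiv\frac12$. The clean image equals $\frac12$ except at pixels whose two coordinates are divisible by 7. These have independent values $\frac12+v$, where $v$ is symmetric and follows one of two laws:

- Under law 0, $v^2=\frac14$ with probability $\frac13$, and $v^2=\frac1{16}$ otherwise.
- Under law 1, $v^2=0$ with probability $\frac13$, and $v^2=\frac3{16}$ otherwise.

Both laws have second moment $\frac18$, fourth moment $\frac3{128}$, and vanishing odd moments. Their first five moments agree, so five noisy frames have the same joint distribution in the two cases.

Each window contains exactly one special pixel. Its SSIM is $\ell/(1+Av^2)$, where $A=48/(49^2C_2)\approx22.213$ and $0.9997\le\ell\le1$. The expected SSIM is therefore at most $0.3301$ under law 0 and at least $0.4622$ under law 1.

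An estimator has the same mean in both cases. Hence every estimator based on the input and up to four references has expected absolute error at least **0.066** on some image, however many pixels it has.

## 6. Conclusion and Open Questions

Under independent centered noise, the consistency of the uMSE does not extend to the SSIM. When the input is a noisy frame and the denoiser is arbitrary, the best possible floor for $r\times r$ windows is of order $r^{-k}$. Three questions remain:

- **Constants.** Ours are not optimized, and the upper bounds are not numerically informative for small windows with the standard $C_1,C_2$. What is the sharp dependence on $k$, $\sigma$ and $C_2$?
- **Exact noise models.** Our lower bounds do not cover noise that is known to be exactly Gaussian or Poisson. What are the optimal rates there?
- **Image structure.** The hard images vary at the pixel scale. How much regularity removes the floor?

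## A. Proofs

The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on the parameters listed in the theorem being proved. We write $\|\cdot\|_a$ for the $L^a$ norm of a random variable. Every derivative of $G$ is bounded, and we use this without comment.

### A.1 Proof of Theorem 4.2

The case $k=0$ is trivial. Part (ii) only involves an even number of references. We may therefore assume that $k\ge1$, and that either the input is random or $k$ is even.

Let $j:=\lceil k/2\rceil$. Set $z_i:=y_i-x_i$ if $k$ is odd, and $z_i:=0$ if $k$ is even. Define
$$Z_W:=\frac1{j!}\sum_{i\in W}\omega_i^jx_i^kz_i,\qquad \Gamma_W:=\partial_q^jG(T_W,F_W),$$
$$U_W:=\mathrm{uSSIM}_W-\mathbb E[\mathrm{uSSIM}_W\mid y].$$
The following lemma describes the error in a single window.

**Lemma A.1 (Proof in Section A.3.1).** *For each estimator in the theorem,*
$$\mathrm{uSSIM}_W-\mathrm{SSIM}_W=U_W+\Gamma_WZ_W+R_W,$$
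*where $\|U_W\|_2\le Cw^{-1/2}$ and $\|R_W\|_1\le Cw^{-j}$.*

Given $y$, the variables $U_W$ are centered, and those of disjoint windows are independent. Each window meets fewer than $4w$ windows, so
$$\mathbb E\Big(\frac1J\sum_WU_W\Big)^2\le\frac1{J^2}\cdot J\cdot4w\cdot\frac Cw\le\frac {C'}n. \tag{4}$$
For even $k$ we have $Z_W=0$, and the proof is complete.

For odd $k$, Conditions 1–3 give $\|Z_W\|_2\le Cw^{1/2-j}=Cw^{-k/2}$. Write
$$\Gamma_WZ_W=(\mathbb E\Gamma_W)Z_W+(\Gamma_W-\mathbb E\Gamma_W)Z_W.$$
The first terms are centered, are independent for disjoint windows, and have $L^2$ norm at most $Cw^{-1/2}$. The bound (4) applies to their average too.

The variable $\Gamma_W$ depends on $y$ only through $(p,\nu,g)$, and it is a Lipschitz function of them. Stability gives $\|\Gamma_W-\mathbb E\Gamma_W\|_2\le Cs$. By the Cauchy–Schwarz inequality, each second term has $L^1$ norm at most $Cs\,w^{-k/2}$. Averaging over windows completes the proof. ∎

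### A.2 Proof of Theorem 4.3

Let $m$ be the number of random frames, so $m=k+1$ in part (i) and $m=k$ in part (ii). Call two priors on $x$ *indistinguishable* if they induce the same joint law of these frames. Their *gap* is $|\mathbb E_0\mathrm{SSIM}-\mathbb E_1\mathrm{SSIM}|$, where the expectations are over the prior and the noise.

An estimator with finite worst-case error has the same mean under both priors. Its worst-case error is therefore at least half the gap. The next two lemmas supply the priors.

**Lemma A.2 (Proof in Section A.3.3).** *For $f\equiv\frac12$, there are indistinguishable priors with gap at least $c\,w^{-\lfloor m/2\rfloor}$.*

**Lemma A.3 (Proof in Section A.3.4).** *Let the input be random, let $k=2j-1$, and let $s\in[0,1]$. There are a denoiser with values in $\{0,s\}^n$ and indistinguishable priors with gap at least $c\,s\,w^{-k/2}-Cw^{-j}$.*

Constant denoisers are $0$-stable. The denoiser in Lemma A.3 is $s$-stable because $p,\nu,g\in[0,s]$.

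To obtain the term $n^{-1/2}$, take $f\equiv0$ and the two constant images with values
$$\frac12\qquad\text{and}\qquad\frac12+\frac{\delta}{2\sqrt{(k+1)n}}.$$
The SSIM of the constant image $t$ is $C_1/(t^2+C_1)$, so the two values differ by at least $cn^{-1/2}$. The probabilities of rounding up are $\frac12$ and $\frac12+\frac1{4\sqrt{(k+1)n}}$. The Kullback–Leibler divergence of the second data law from the first is thus at most $mn/(4(k+1)n)\le\frac14$.

By Pinsker's inequality, the total variation distance is below $\frac12$. The two laws therefore share mass at least $\frac12$, and on that shared part the two absolute errors sum to at least $cn^{-1/2}$. This gives a lower bound of order $n^{-1/2}$.

Choose the denoiser for which the lower bound is largest, and call this bound $L$. Then
$$L\ge c\,n^{-1/2},\qquad L\ge c\,w^{-\lfloor m/2\rfloor}.$$
This proves (ii). Since $\lfloor(k+1)/2\rfloor=\lceil k/2\rceil$, it also proves (i) for even $k$. For $k=2j-1$, Lemma A.3 additionally gives $s\,w^{-k/2}\le C(L+w^{-j})\le C'L$. ∎

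### A.3 Proof of Auxiliary Results

#### A.3.1 Proof of Lemma A.1

We fix a window and drop the subscript $W$.

**The case $k=1$.** Let $\Delta:=\widehat T-T$. Then $\mathbb E[\Delta\mid y]=(0,Z,0)$ and $\mathbb E|\Delta|^2\le C/w$. Taylor's theorem gives
$$G(\widehat T,F)-G(T,F)=\nabla_TG(T,F)\cdot\Delta+O(|\Delta|^2).$$
Taking conditional expectations yields the bound on $R$. The left side is also $O(|\Delta|)$, and $G(T,F)$ is a function of $y$, which yields the bound on $U$.

**The case $k\ge2$: a single pixel.** Fix $|\lambda|\le\sqrt w$ and set $\varepsilon:=2\kappa|\lambda|/w$. Then $|\alpha_i|+|\beta_i|\le\varepsilon\le2\kappa$ and $w\varepsilon^2\le4\kappa^2$.

In (2), every term with $a+2b\ge2j$ has $a+b\ge j+1$, except for $(a,b)=(0,j)$. Consequently,
$$\sum_{l\ge1}|K_{i,l}|\le C\varepsilon,\qquad \sum_{l>2j}|K_{i,l}|\le C\varepsilon^{j+1},\qquad K_{i,2j}=\frac{\beta_i^j}{j!}+O(\varepsilon^{j+1}). \tag{5}$$
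These bounds are uniform in $f_i\in[0,1]$.

Given $y$, the $\xi_i$ are independent, with means
$$\bar\xi_i=\sum_{l=0}^{2j}K_{i,l}x_i^l+K_{i,2j}\,x_i^kz_i.$$
Let $e_i:=e^{\alpha_ix_i+\beta_ix_i^2}$. It has modulus one, and $|e_i-1|\le\varepsilon$. Writing $\bar\xi_i=e_i(1+\zeta_i)$, we obtain from (5)
$$\zeta_i=\frac{\beta_i^j}{j!}x_i^kz_i+O\big(\varepsilon^{j+1}(1+|z_i|)\big),\qquad |\zeta_i|\le D_i:=C\big(\varepsilon^{j+1}+\varepsilon^j|z_i|\big). \tag{6}$$
The $\zeta_i$ may be dependent, because the denoiser sees the whole input. Their upper bounds $D_i$ are independent.

If $k$ is even, then $\|D_i\|_2\le C\varepsilon^{j+1}$ with $j\ge1$. If $k$ is odd, then $\|D_i\|_2\le C\varepsilon^j$ with $j\ge2$. In both cases, setting $\eta:=\sum_i\|D_i\|_2$,
$$\|D_i\|_2\le C\varepsilon^2,\qquad \eta\le C,\qquad \eta^2\le C(1+|\lambda|)^{2j+2}w^{-j}. \tag{7}$$
For odd $k$, the last bound uses $w^{2-2j}\le w^{-j}$.

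**The conditional mean.** Expanding the product and using the independence of the $D_i$,
$$\mathbb E\Big|\prod_i(1+\zeta_i)-1-\sum_i\zeta_i\Big|\le\sum_{\substack{A\subseteq W\\|A|\ge2}}\prod_{i\in A}\mathbb ED_i\le\eta^2e^\eta.$$
Since $\prod_ie_i=e^{\iota\lambda\cdot T}$, equations (6) and (7) imply
$$\prod_i\bar\xi_i=e^{\iota\lambda\cdot T}\big(1+(\iota\lambda_2)^jZ+E(\lambda)\big),\qquad \mathbb E|E(\lambda)|\le C(1+|\lambda|)^{2j+2}w^{-j}.$$

Integrate against $\widehat G(\lambda,F)$, which is bounded by a deterministic, rapidly decaying function of $\lambda$. The contribution of $E(\lambda)$ has $L^1$ norm $O(w^{-j})$. Extending the other two terms from $|\lambda|\le\sqrt w$ to $\mathbb R^3$ changes the integral by $O(w^{-j}(1+|Z|))$. By (1), the extended integral equals $G(T,F)+\Gamma Z$. This proves the bound on $R$.

**The conditional variance.** For $l\le k$ we have $\mathbb Eu_{i,l}^2\le(1+\sigma^2)^l$. Hence (5) gives
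$$\operatorname{Var}(\xi_i\mid y)\le\mathbb E\big[|\xi_i-1|^2\mid y\big]\le V_i:=C\varepsilon^2(1+z_i^2).$$
By conditional independence and telescoping,
$$\operatorname{Var}\Big(\prod_i\xi_i\,\Big|\,y\Big)=\prod_i\big(|\bar\xi_i|^2+\operatorname{Var}(\xi_i\mid y)\big)-\prod_i|\bar\xi_i|^2\le\sum_iV_i\prod_{i'\ne i}\big((1+D_{i'})^2+V_{i'}\big).$$
The factors in each summand are independent. By (7), the expectation is at most
$$Cw\varepsilon^2(1+C\varepsilon^2)^w\le C'|\lambda|^2/w.$$
Minkowski's integral inequality now gives $\|U\|_2\le Cw^{-1/2}$.

**The closed form (3).** Here $k=3$ and $j=2$. Given $y$, the vector $\Delta:=\widehat T-T$ is a sum of independent centered terms. The fourth-moment assumption gives
$$\|\Delta\|_4\le Cw^{-1/2},\qquad \|H\|_2\le Cw^{-1}.$$
Since (3) differs from $G(T,F)$ by $O(|\Delta|+|H|)$, the bound on $U$ follows.

The only entry of $M_i$ that is biased given $y$ is the $(q,q)$ entry $u_{i,4}$, whose bias is $x_i^3z_i$. With $e_q:=(0,1,0)^\top$, this gives
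$$\mathbb E[H\mid y]=\mathbb E[\Delta\Delta^\top\mid y]-2Z\,e_qe_q^\top. \tag{8}$$

Expand $G(\widehat T,F)$ to third order and $\nabla_T^2G(\widehat T,F)$ to first order around $T$, and take expectations given $y$. The linear term vanishes. By (8), the two terms containing $\nabla_T^2G(T,F)$ sum to $\Gamma Z$.

The terms with third derivatives involve $\mathbb E[\Delta^{\otimes3}\mid y]$ and $\mathbb E[\Delta\otimes H\mid y]$. Only products from a single pixel survive, so both are $O\big(\sum_i\omega_i^3(1+|y_i|)\big)$, which has mean $O(w^{-2})$. The Taylor remainders are $O(|\Delta|^4+|\Delta|^2|H|)$, and their mean is also $O(w^{-2})$. ∎

#### A.3.2 Tools for the Lower Bounds

**Derivatives in one pixel.** Hold the denoised image fixed, and let $i\in W$. Moving $x_i$ from $t$ to $t+h$ changes $T_W$ by
$$\omega_ih\,(1,2t,f_i)+\omega_ih^2\,(0,1,0).$$
Let $\mathcal D:=\partial_\mu+2t\,\partial_q+f_i\,\partial_p$. Collecting the coefficient of $h^d$ in the Taylor expansion of $G$ gives
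$$\partial_{x_i}^d\mathrm{SSIM}_W=d!\sum_{a+2b=d}\frac{\omega_i^{a+b}}{a!\,b!}\,\mathcal D^a\partial_q^bG.$$
In particular, for each fixed $j\ge1$,
$$\partial_{x_i}^{2j}\mathrm{SSIM}_W=\frac{(2j)!}{j!}\,\omega_i^j\,\partial_q^jG+O(w^{-j-1}),\qquad \partial_{x_i}^{2j+1}\mathrm{SSIM}_W=O(w^{-j-1}). \tag{9}$$
If the denoised image is constant on $W$, then $p=\mu\nu$ and $g=\nu^2$, so
$$(-1)^j\partial_q^jG=\ell(\mu,\nu)\,\frac{j!\,C_2}{(q-\mu^2+C_2)^{j+1}},\qquad 0\le q-\mu^2\le\tfrac14. \tag{10}$$
We also use $\sum_{i\in W}\omega_i^j\ge w^{1-j}$, which follows from convexity.

**Priors with matching moments.** Let
$$\delta_0:=\min\Big\{\delta,\frac1{10},\frac1{20C_1}\Big\},\qquad I:=\Big[\frac12-\delta_0,\frac12+\delta_0\Big].$$
For $d\ge2$, set $h:=2\delta_0/d$, and give the point $\frac12-\delta_0+lh$ the mass $2^{1-d}\binom dl$ for $0\le l\le d$. The points with $d-l$ even form a probability measure $\pi_0$, and the others form a probability measure $\pi_1$.

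Their difference is a multiple of the $d$th finite difference. Applying the fundamental theorem of calculus $d$ times gives, for smooth $\phi$,
$$\int\phi\,d(\pi_0-\pi_1)=A_d\,\mathbb E\phi^{(d)}(\theta),\qquad A_d:=2^{1-d}h^d. \tag{11}$$
Here $\theta\in I$ is $\frac12-\delta_0$ plus a sum of $d$ independent uniform variables on $[0,h]$. Thus the first $d-1$ moments agree. The common mean is $\frac12$, because $\pi_0+\pi_1$ is symmetric about $\frac12$.

The law of a dithered observation is affine in the clean value. The joint law of $m$ observations of one pixel is therefore a polynomial of degree at most $m$ in that value. It follows that $\pi_0^{\otimes n}$ and $\pi_1^{\otimes n}$ are indistinguishable whenever $d>m$.

**Replacing one pixel at a time.** Order the pixels. Let $\phi_i(t)$ be the expected SSIM when $x_i=t$, the earlier pixels are drawn from $\pi_0$, and the later pixels are drawn from $\pi_1$. The expectation includes the input noise, if any. Telescoping and (11) give
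$$\mathbb E_0\mathrm{SSIM}-\mathbb E_1\mathrm{SSIM}=A_d\sum_{i=1}^n\mathbb E\phi_i^{(d)}(\theta). \tag{12}$$

#### A.3.3 Proof of Lemma A.2

Take $j:=\lfloor m/2\rfloor+1$ and $d:=2j>m$. Since $f\equiv\frac12$, the right side of (10) is at least a positive constant whenever all pixels lie in $I$. Equations (9) and (12) give
$$(-1)^j\big(\mathbb E_0\mathrm{SSIM}-\mathbb E_1\mathrm{SSIM}\big)\ge\frac1J\sum_W\sum_{i\in W}\big(c\,\omega_i^j-Cw^{-j-1}\big)\ge c\,w^{1-j}-Cw^{-j}.$$
This proves the lemma for $w$ above a constant $w_0$.

For $w\le w_0$, it suffices to find a gap bounded below uniformly in $N$ and the weights. Let $\psi(t)$ be the expected SSIM of a window in which one uniformly chosen pixel equals $t$ and the others equal $\frac12$.

On $I$, the function $\psi$ agrees with a rational function that is bounded on $\mathbb R$. This rational function equals one at $t=\frac12$ and has a limit smaller than one as $t\to\infty$, so it is not a polynomial. The uniform distance on $I$ from $\psi$ to the polynomials of degree at most $m$ is therefore positive. The distance is continuous in the weights, which range over a compact set for each $w\le w_0$. It is thus at least some $c>0$.

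By the Hahn–Banach and Riesz representation theorems, there is a signed measure on $I$ of total variation norm one that annihilates these polynomials and integrates $\psi$ to at least $c$. Its positive and negative parts each have mass $\frac12$. Doubling them gives probability measures $\pi_0',\pi_1'$ with the same first $m$ moments and $\int\psi\,d(\pi_0'-\pi_1')\ge2c$.

Choose a uniformly random coset of $(r\mathbb Z)^2$. Draw its pixels independently from $\pi_0'$ for the first prior, and from $\pi_1'$ for the second. Set all other pixels to $\frac12$. The two priors are indistinguishable. Each window contains exactly one pixel of the coset, at a uniform position, so the gap is at least $2c$. ∎

#### A.3.4 Proof of Lemma A.3

Use the product priors with $d:=2j+1=k+2$. They are indistinguishable because $m=k+1$.

**The denoiser.** Let $\Lambda$ be a large integer, chosen below. If $N\ge\Lambda r$, partition each axis into intervals of length between $\Lambda r$ and $2\Lambda r$. This partitions the image into rectangular blocks. If $N<\Lambda r$, use the whole image as one block.

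Along each axis, at most $N/\Lambda$ of the at least $N/2$ window positions cross a cut. Hence at most a fraction $4/\Lambda$ of the windows meet more than one block.

Let $\chi_i:=\mathbf 1\{y_i>\frac12\}$. The denoiser outputs $s$ throughout a block if at least half of its bits $\chi_i$ equal one, and outputs $0$ otherwise. For Bernoulli noise and $s=1$, this is the blockwise median.

**The leading term of the gap.** Given $x_i=t$, the bit $\chi_i$ equals one with probability
$$P(t)=\tfrac12+\gamma\big(t-\tfrac12\big),$$
where $\gamma>0$ depends only on $\delta$ and $\tau$. Both $\pi_0$ and $\pi_1$ have mean $\frac12$, so in the expectation defining $\phi_i$ the other bits are independent and fair.

Let $S^b(t)$ be the SSIM when $x_i=t$ and $\chi_i$ is set to $b$. Then
$$\phi_i(t)=\mathbb E\big[(1-P(t))S^0(t)+P(t)S^1(t)\big].$$
Since $P$ is affine,
$$\phi_i^{(2j+1)}=\mathbb E\big[(1-P)\,\partial_t^{2j+1}S^0+P\,\partial_t^{2j+1}S^1\big]+(2j+1)\gamma\,\mathbb E\big[\partial_t^{2j}(S^1-S^0)\big].$$

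Once the bits are fixed, only windows containing $i$ depend on $t$. Let $\Gamma_W^{i,b}$ be the value of $\partial_q^jG(T_W,F_W)$ in the $i$th replacement step when $x_i=\theta$ and $\chi_i=b$. Equations (9) and (12) yield
$$\mathbb E_0\mathrm{SSIM}-\mathbb E_1\mathrm{SSIM}=\frac{A_d\,\gamma\,(2j+1)!}{j!}\cdot\frac1J\sum_W\sum_{i\in W}\omega_i^j\,\mathbb E\big[\Gamma_W^{i,1}-\Gamma_W^{i,0}\big]+O(w^{-j}). \tag{13}$$

**Pivotal pixels.** The difference $\Gamma_W^{i,1}-\Gamma_W^{i,0}$ vanishes unless $\chi_i$ decides the majority in its block $B$. This event has probability
$$2^{-(|B|-1)}\binom{|B|-1}{\lfloor(|B|-1)/2\rfloor},$$
which lies between two absolute constant multiples of $|B|^{-1/2}$. On this event $p,\nu,g$ change by at most $s$, so
$$\big|\Gamma_W^{i,1}-\Gamma_W^{i,0}\big|\le Cs. \tag{14}$$

If in addition $W\subseteq B$, the output on $W$ changes from the constant $0$ to the constant $s$. A direct calculation gives
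$$\ell(\mu,s)-\ell(\mu,0)=s\,\frac{2\mu^3+C_1(2\mu-s)}{(\mu^2+s^2+C_1)(\mu^2+C_1)}.$$
For $\mu\in I$ and $s\le1$, the numerator of the fraction is at least $2(0.4)^3-0.1>0$. By (10),
$$(-1)^j\big(\Gamma_W^{i,1}-\Gamma_W^{i,0}\big)\ge c\,s. \tag{15}$$
The constants in (14) and (15) do not depend on $\Lambda$.

**Conclusion.** Suppose that $N\ge\Lambda r$. All pivotal probabilities are then of order $1/(\Lambda\sqrt w)$. Apply (15) to windows inside a block, and (14) to the remaining windows. Equation (13) gives
$$(-1)^j\big(\mathbb E_0\mathrm{SSIM}-\mathbb E_1\mathrm{SSIM}\big)\ge\frac{s}{\Lambda\sqrt w}\Big(\sum_{i\in W}\omega_i^j\Big)\Big[c\Big(1-\frac4\Lambda\Big)-\frac{4C}\Lambda\Big]-Cw^{-j}.$$
Fix $\Lambda$ so large that the bracket is at least $c/2$.

If $N<\Lambda r$, every window lies in the single block, and the pivotal probability is at least $c/(\Lambda\sqrt w)$. A bound of the same form then follows from (15) alone.

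In both cases $\sum_i\omega_i^j\ge w^{1-j}$, so the gap is at least
$$c'\,s\,w^{1/2-j}-Cw^{-j}=c'\,s\,w^{-k/2}-Cw^{-j}.\qquad∎$$
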